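# The best posterior contraction rate over a class of nearly diagonal linear inverse problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

**Norm equivalences** are the usual device for carrying posterior contraction rates from diagonal to non-diagonal inverse problems. The poster [P] found that the resulting rates saturate early when the noise is smooth, and explained this by the method of proof.

**Aim:** To find the best rate that any one prior can guarantee over all problems norm-equivalent to a given diagonal problem.

We determine this rate up to a constant, for any diagonal noise spectrum and any diagonal ellipsoid of true solutions that is compact in the loss norm and the data norm. The likelihood is always correct. The prior may be non-Gaussian and may depend on the noise level and the ellipsoid. It must be carried by the space where the likelihood is defined, and it must be the same throughout the equivalence class.

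This rate can be slower than the minimax rate by a power of $n$, however tight the equivalence. That happens in the Laplacian-like problem of [P] when $2\ell<\beta<2\ell+\frac12$. It also happens for a vibrating string observed in white noise, for suitable observation times and rough true solutions. One additional scalar measurement is enough to cause the loss. The lower bound also covers empirical Bayes and penalized likelihood over arbitrary countable families.

## PROBLEM SET-UP - GENERAL CASE

Let $H$ be a real Hilbert space with norm $\|\cdot\|$ and orthonormal basis $\{\phi_k\}$. We observe

$$y=Ku^\dagger+n^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,C_1), \tag{IP}$$

with $K$ and $C_1$ known. Fix numbers $\sigma_k>0$ and identify $u$ with the sequence $\theta_k=u_k/\sigma_k$, where $u_k=\langle u,\phi_k\rangle$. Write $|\cdot|$ for the $\ell^2$ norm and put $\mathcal X=\{u\in H:|\theta|<\infty\}$. For a fixed $0<\delta\le\frac12$ we assume

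$$|\theta|^2\le n\|C_1^{-1/2}Ku\|^2\le(1+\delta)|\theta|^2,\qquad u\in\mathcal X. \tag{NE}$$

The middle term is $\langle M\theta,\theta\rangle$ for an operator $M$ in the class $\mathcal M_\delta=\{M:I\le M\le(1+\delta)I\}$.

- **Likelihood:** by the Cameron–Martin formula, the log-likelihood on $\mathcal X$ is
$$\Lambda(\theta)=\langle M\theta^\dagger,\theta\rangle+\zeta(\theta)-\tfrac12\langle M\theta,\theta\rangle ,$$
where $\zeta$ is a centred Gaussian process with covariance $M$.

- **Prior:** any probability measure $\Pi$ on $\mathcal X$. If $\inf_k\sigma_k>0$, as for bounded $K$ and white noise, then $\mathcal X=H$.

- **Posterior:** the probability measure $\mu\propto e^\Lambda\Pi$. Its mean is denoted by $m$.

More generally, a *likelihood procedure* is given by countably many nonzero finite measures $\Pi_h$ on $\mathcal X$, with $\sup_h\int e^\Lambda d\Pi_h$ almost surely finite. It selects in any way an index $\hat h$ whose integral is at least half this supremum, and returns $\mu\propto e^\Lambda\Pi_{\hat h}$. One measure gives a posterior, possibly hierarchical. Several priors give empirical Bayes by maximum marginal likelihood. Weighted point masses give penalized likelihood with an arbitrary penalty.

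**The measures $\Pi$ and $\Pi_h$ may not depend on $M$. The likelihood always uses the true $M$.**

The true solution lies in $\mathcal E=\{u:\sum_k u_k^2/a_k^2\le1\}$, where $a_k>0$. Except in Theorem 3(ii), we assume

$$a_k\to0,\qquad a_k/\sigma_k\to0\qquad(k\to\infty).$$

Upper bounds concern the squared posterior contraction
$$\mathrm{SPC}=\mathbb E\int\|u-u^\dagger\|^2\mu(du)\ \ge\ \mathbb E\|m-u^\dagger\|^2 .$$
For lower bounds, we say that a procedure *has radius $r$ at $(M,u^\dagger)$* if
$$\mathbb P\big(\mu\{\|u-u^\dagger\|\le r\}>\tfrac12\big)\ge\tfrac34 .$$
By Markov's inequality, $\mathrm{SPC}\le r^2$ implies radius $3r$.

## PROBLEM SET-UP - DIAGONAL CASE

Let $K\phi_k=d_k\psi_k$ with $d_k>0$ and $\{\psi_k\}$ an orthonormal basis. Let $C_1=C$ have eigenpairs $(c_k,\psi_k)$. Then $M=I$ for $\sigma_k^2=c_k/(nd_k^2)$. Every $M\in\mathcal M_\delta$ is obtained by keeping $K$ and taking $C_1=C^{1/2}M^{-1}C^{1/2}$.

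We single out the subclass
$$\mathcal R_\delta=\{I+w\otimes w:\ w\text{ finitely supported},\ |w|^2\le\delta\}.$$
It describes the diagonal data together with **one extra measurement** $\langle w,\theta^\dagger\rangle+g_0$, where $g_0$ is an independent standard normal variable.

In the *Laplacian-like problem* of [P], we have $d_k=k^{-2\ell}$, $c_k=k^{-2\beta}$ and $a_k=k^{-\gamma}$. Hence
$$\sigma_k=n^{-1/2}k^{-b},\qquad b=\beta-2\ell .$$
The prior used there is $\mathcal N(0,\tau^2C_0)$, with $C_0\phi_k=k^{-1-2\alpha}\phi_k$.

## POSTERIOR CONSISTENCY - DIAGONAL CASE

The following benchmark is known. For $M=I$, the minimax mean squared error over $\mathcal E$ is, up to absolute constants [11],
$$D^2=\inf_{t>0}\Big\{\sum_{a_k>t}\sigma_k^2+\sup_k\min(a_k,t)^2\Big\}.$$
A diffuse Gaussian prior on the coordinates with $a_k>t$ attains this order.

The minimax risk has the same order for every $M\in\mathcal M_\delta$. Indeed, the experiment amounts to observing $\theta^\dagger$ in noise of covariance $M^{-1}$, and $(1+\delta)^{-1}I\le M^{-1}\le I$. When $K$ is diagonal, truncating the estimates $y_k/d_k$ attains this order without using $C_1$.

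## POSTERIOR CONSISTENCY - NON-DIAGONAL CASE

Define
$$V(\rho)=\sum_{a_k>\rho\sigma_k}\sigma_k^2,\qquad W(\rho)=\sup_k\min(a_k,\rho\sigma_k),\qquad B^2=\inf_{\rho>0}\{V(\rho)+W(\rho)^2\}.$$

- **Theorem 1:** There is $c>0$, depending only on $\delta$, such that the following hold.

  i) Some Gaussian prior has $\mathrm{SPC}\le4B^2$ at every pair in $\mathcal M_\delta\times\mathcal E$.

  ii) No likelihood procedure has radius $cB$ at every pair in $\mathcal R_\delta\times\mathcal E$. No prior has $\mathbb E\|m-u^\dagger\|^2\le c^2B^2$ at every such pair.

**Observation:** $D$ orders the coordinates by signal size $a_k$, whereas $B$ orders them by signal-to-noise ratio $a_k/\sigma_k$. If $a_k$ decreases and $\sigma_k$ increases, the orders agree and $B\asymp D$. Otherwise, signal too small to matter in the loss may still be large in the likelihood. A regularized procedure ignores this signal, and then explains its effect on the extra measurement by moving a noisier coordinate.

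The lower bound also holds, along a subsequence, in a single fixed problem.

- **Theorem 2:** Let $\sigma_k=n^{-1/2}\bar\sigma_k$ with $\bar\sigma_k$ and $a_k$ fixed, and write $B_n$ for $B$. For any sequence of priors and any positive $r_n=o(B_n)$, there is one pair $(M,u^\dagger)\in\mathcal M_\delta\times\mathcal E$, with $M-I$ trace class, such that
$$\liminf_{n\to\infty}\ \mathbb E\,\mu_n\{\|u-u^\dagger\|\le r_n\}\le\tfrac9{10}.$$

## RATES OF CONVERGENCE

Consider the Laplacian-like problem with $0<b<\frac12$, where $D^2\asymp n^{-2\gamma/(2\gamma+1-2b)}$. To measure how much more than (NE) is needed, put $T=\operatorname{diag}(k)$ and
$$\mathcal M_\delta^s=\{M\in\mathcal M_\delta:\|T^s(M-I)T^{-s}\|\le\delta\},$$
so that $\mathcal M^0_\delta=\mathcal M_\delta$. Constants below may depend on the fixed parameters.

- **Theorem 3:** Let $0<b<\frac12$.

  i) Let $\gamma>b$, $0\le s\le b$ and $\gamma_s=\gamma-b+s$. Put
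$$\varepsilon_n^2=n^{-\frac{2\gamma_s}{2\gamma_s+1-2b}} .$$
  Some Gaussian prior has $\mathrm{SPC}\lesssim\varepsilon_n^2$ on $\mathcal M^s_\delta\times\mathcal E$. For some $c>0$ and all large $n$, no likelihood procedure has radius $c\varepsilon_n$ on this whole set, and no posterior mean has mean squared error at most $c^2\varepsilon_n^2$ on it.

  ii) Let $0<\gamma\le b$. For some $c>0$ and all large $n$, no likelihood procedure has radius $c$ at all $M\in\mathcal R_\delta$ and all finitely supported $u^\dagger\in\mathcal E$.

**Observation:** In (i), the diagonal rate is recovered only at $s=b$. In (ii), even uniform consistency is impossible, although the minimax risk decays polynomially.

There is also an exact trade-off between diagonal and non-diagonal performance.

- **Theorem 4:** Let $0<b<\frac12$, $\gamma>b$ and
$$N_0:=n^{1/(2\gamma+1-2b)}\ \le\ N\ \le\ N_1:=n^{1/(2\gamma+1-4b)} .$$

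  i) Let $\alpha>b$, $\alpha\ge\gamma-\frac12$ and $\tau^2=N^{1+2\alpha-2b}/n$. Uniformly over $\mathcal E$, the prior $\mathcal N(0,\tau^2C_0)$ has $\mathrm{SPC}\lesssim N^{1-2b}/n$ for $M=I$, and $\mathrm{SPC}\lesssim N^{-2(\gamma-b)}$ for all $M\in\mathcal M_\delta$.

  ii) For each $A\ge1$ there is $c>0$ such that the following holds for large $n$. Suppose a posterior has radius $(AN^{1-2b}/n)^{1/2}$ at the single pair $(I,0)$. Then it fails to have radius $cN^{b-\gamma}$ at some pair in $\mathcal M_\delta\times\mathcal E$, and $\mathbb E\|m-u^\dagger\|^2\ge c^2N^{2(b-\gamma)}$ at some such pair.

**Observation:** Take $\gamma=\frac12$ and $b=\frac14$. The minimax risk is of order $n^{-2/3}$. The best that a prior can guarantee over $\mathcal M_\delta$ is $n^{-1/2}$. A prior that is optimal in the diagonal case can guarantee no better than $n^{-1/3}$.

Part (ii) also rules out adaptation. If $b<\gamma<\gamma'$, no sequence of priors attains the best rate over $\mathcal M_\delta$ for both regularities. To see this, take $N=\max(N_0(\gamma),N_1(\gamma'))$.

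The gap does not require coloured noise. Recovering the initial velocity of a string from its displacement at time $\omega$, in white noise, gives $\sigma_k=n^{-1/2}\pi k/|\sin\pi k\omega|$. Up to a constant, this is also the spectrum of boxcar deconvolution. Let $\omega$ be badly approximable, meaning that $\inf_k k\operatorname{dist}(k\omega,\mathbb Z)>0$, and let $a_k=k^{-\gamma}$. Then $D^2\asymp n^{-\gamma/(\gamma+2)}$ by [12, Theorem 2].

- **Corollary 5:** In this problem, for $0<\gamma<2$,
$$B^2\asymp n^{-\frac{2\gamma(\gamma+1)}{2\gamma^2+5\gamma+6}},$$
which exceeds $D^2$ by a power of $n$.

**Comparison with earlier work.** Diagonal rates are studied in [2, 5]. Non-diagonal upper bounds under link conditions are given in [1, 3, 4]. The papers [3, 4] treat bounded whitened forward operators, which excludes $b>0$. The question of sharp rates for coloured noise is raised in [4, Section 8].

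For $b>0$, Theorem 2.3 of [1] gives, in the present notation, the squared rate $n^{-2(\gamma-b)/(2(\gamma-b)+1)}$ up to an arbitrarily small loss. It assumes a norm equivalence together with further mapping conditions. Under (NE) alone, Theorem 3 improves this rate and shows that the improvement is optimal. Theorem 4 shows that the exponent of [1] is exactly the best guarantee over $\mathcal M_\delta$ for priors that are optimal in the diagonal case.

The closest negative results are those of Robins and Ritov [6], Bickel and Ritov [7], and Ritov, Bickel, Gamst and Kleijn [8]. They concern root-$n$ estimation of functionals, and the idea that shrinkage bias accumulates in an unanticipated direction comes from that work. It appears in regression as regularization-induced confounding [9]. Related bias–variance inequalities are proved in [10]. The results here concern one global loss, allow arbitrary priors and penalties, and have matching upper bounds.

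We make no claim about priors tailored to $M$, about other parameter choice rules such as cross-validation, or about classes containing only local perturbations.

## PROOFS - UPPER BOUNDS

Let the $\theta_k$ be independent $\mathcal N(0,q_k)$ under the prior, with $q_k\ge0$ and $\sum_k(1+\sigma_k^2)q_k<\infty$. Put $Q=\operatorname{diag}(q_k)$. The posterior covariance of $\theta$ is
$$\Sigma=Q^{1/2}(I+Q^{1/2}MQ^{1/2})^{-1}Q^{1/2}\le Q(I+Q)^{-1},$$
and the posterior mean has covariance $\Sigma M\Sigma\le\Sigma$. With $\bar u=\mathbb Em$, this gives
$$\mathrm{SPC}\le\|\bar u-u^\dagger\|^2+2\sum_k\sigma_k^2\min(1,q_k). \tag{1}$$
The sequence $\bar\theta$ minimizes $\langle M(\theta-\theta^\dagger),\theta-\theta^\dagger\rangle+\sum_k\theta_k^2/q_k$, where $\theta_k=0$ if $q_k=0$. Comparison with $\theta_k=q_k\theta_k^\dagger/(1+q_k)$ yields
$$|\bar\theta-\theta^\dagger|^2\le2\sum_k\frac{(\theta_k^\dagger)^2}{1+q_k}\le2\sup_k\frac{a_k^2}{\sigma_k^2(1+q_k)}. \tag{2}$$

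**Proof of Theorem 1(i).** Choose $\rho$ with $V+W^2\le\frac43B^2$, and let $S=\{k:a_k>\rho\sigma_k\}$, a finite set. Take $q_k=a_k^2/(\rho\sigma_k)^2$ on $S$ and $q_k=0$ elsewhere. By (2), $|\bar\theta-\theta^\dagger|^2\le2\rho^2$. Therefore
$$\|\bar u-u^\dagger\|^2\le2\rho^2\max_{k\in S}\sigma_k^2+\sup_{k\notin S}a_k^2\le3W^2 .$$
By (1), $\mathrm{SPC}\le3W^2+2V\le4B^2$. ∎

**Proof of Theorem 4(i).** Here $q_k=(N/k)^{1+2\alpha-2b}$, so the sum in (1) is $O(N^{1-2b}/n)$. Since $\|u\|^2\le|\theta|^2/n$ and $\gamma\le\alpha+\frac12$, (2) bounds the squared bias by $2N^{-2(\gamma-b)}$. For $M=I$ the squared bias is at most $\sup_kk^{-2\gamma}(1+q_k)^{-2}\le N^{-2\gamma}$, because $\gamma\le1+2\alpha-2b$. Now use $N_0\le N\le N_1$. ∎

**Proof of the upper bound in Theorem 3(i).** Let $P$ project onto the first $N$ coordinates. Take $q_k=q=N^\gamma$ there and $q_k=0$ elsewhere. With $E=M-I$,
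$$(1+q^{-1}+PEP)(\bar\theta-P\theta^\dagger)=PE(I-P)\theta^\dagger-q^{-1}P\theta^\dagger .$$
By duality, as in the Aubin–Nitsche argument, $E$ has norm at most $\frac12$ for the norm $|T^{-s}\cdot|$. Hence
$$|T^{-s}(\bar\theta-P\theta^\dagger)|\le\sqrt n\,(N^{-\gamma_s}+2/q).$$
Since $s\le b$, we have $\|u\|\le n^{-1/2}|T^{-s}\theta|$. Thus $\mathrm{SPC}\lesssim N^{-2\gamma_s}+N^{1-2b}/n$. Take $N\asymp n^{1/(2\gamma_s+1-2b)}$. ∎

## PROOFS - LOWER BOUNDS

Put $\eta=\delta/3$. Fix a finite set $S$, an index $j\notin S$, and numbers $R>0$ and $0<\lambda\le1$. Let $(M_0,\theta_0)$ be a base pair with $M_0\ge I$, such that $M_0-I$ and $\theta_0$ involve finitely many coordinates, none in $S\cup\{j\}$. The base pair is $(I,0)$ except in the proof of Theorem 2.

For $v\in\mathbb R^S$ with $\frac12\le|v|^2\le2$, put $w=e_j+\lambda v$ and define two *test pairs*:
$$(M_0,\ \theta_0+Rv),\qquad (M_0+\eta\,w\otimes w,\ \theta_0+Rv-c_vw),\qquad c_v=\frac{\eta\lambda R|v|^2}{1+\eta|w|^2}. \tag{3}$$
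We have $\eta|w|^2\le\delta$, $c_v\ge\eta\lambda R/4$ and
$$(I+\eta\,w\otimes w)(Rv-c_vw)=Rv .$$
So the two pairs have the same $M\theta^\dagger$, and both satisfy $|\theta^\dagger-\theta_0|\le\sqrt2R$.

- **Proposition 6:** There is $L=L(\delta)\ge1$ with the following property. Let $V_S=\sum_{k\in S}\sigma_k^2$, let $r>0$, and suppose
$$\lambda R\ge L,\qquad\lambda R\sigma_j\ge Lr,\qquad V_S\ge L^4r^2,\qquad V_S\ge L^2R^2\max_{k\in S}\sigma_k^2. \tag{4}$$
Then no likelihood procedure has radius $r$ at all test pairs, and no prior has $\mathbb E\|m-u^\dagger\|^2\le r^2$ at all test pairs.

**Proof.** We argue by contradiction, with $L$ large. Put $\epsilon=6/L$, $p_k=\sigma_k^2/V_S$ and $|\theta|_p^2=\sum_{k\in S}p_k\theta_k^2$. Let
$$U(\theta^\dagger)=\{\theta:\ |\theta_j-\theta_j^\dagger|\le\epsilon\lambda R,\ \ |\theta-\theta^\dagger|_p\le\epsilon\}.$$

*Step 1: reduction.* Either accuracy assumption implies, at every test pair,
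$$\mathbb P\big(\mu(U(\theta^\dagger))>\tfrac12\big)\ge\tfrac34. \tag{5}$$
For the radius assumption, this holds because (4) puts the ball of radius $r$ inside $U(\theta^\dagger)$.

For the posterior mean, let $\hat\theta_k=\int\theta_k\,d\mu$, and let $z_k$ be the coefficient of $\theta_k$ in the linear part of $\Lambda$. Then $\partial\hat\theta_k/\partial z_k=\operatorname{Var}_\mu\theta_k$. Given the other coefficients, $z_k$ is normal with variance $1/(M^{-1})_{kk}\ge1$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E\operatorname{Var}_\mu\theta_k\le\big(\mathbb E(\hat\theta_k-\theta_k^\dagger)^2\big)^{1/2}.$$
By (4) and Jensen's inequality,
$$\mathbb E\int(\theta_j-\theta_j^\dagger)^2d\mu\le2(\lambda R/L)^2,\qquad\mathbb E\int|\theta-\theta^\dagger|_p^2\,d\mu\le L^{-4}+L^{-2}.$$
Thus $\mathbb E\mu(U^c)\le4/(\epsilon L)^2=\frac19$, and (5) follows.

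Define
$$\mathcal Z(\Lambda,F)=\sup_h\int_Fe^\Lambda d\Pi_h ,$$
which is subadditive in $F$. The event in (5) implies
$$\mathcal Z(\Lambda,U(\theta^\dagger))\ge\tfrac14\mathcal Z(\Lambda,\mathcal X). \tag{6}$$
By (4), $\max_kp_k\le(LR)^{-2}$, so $|\theta^\dagger|_p\le\epsilon$. All the sets $U(\theta^\dagger)$ therefore lie in $\Gamma=\{|\theta|_p\le2\epsilon\}$. In particular, some $\Pi_h$ charges $\Gamma$.

*Step 2: coupling.* Let $v$ be random, with independent coordinates $v_k\sim\mathcal N(0,p_k)$. By Chebyshev's inequality, $\frac12\le|v|^2\le2$ with probability at least $1-8L^{-4}$. Independently, let $\Lambda_0$ be the log-likelihood at the base pair and let $g_0\sim\mathcal N(0,1)$. Put
$$X=\langle v,\theta\rangle,\qquad Y=\theta_j+\lambda X .$$
Given $v$, the log-likelihoods of the two pairs (3) can be realized, up to additive constants, as
$$\Lambda_1=\Lambda_0+RX,\qquad\Lambda_2=\Lambda_1-\tfrac12(\sqrt\eta\,Y-g_0)^2 .$$
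Let $U_1,U_2$ be the corresponding sets $U(\theta^\dagger)$. With probability at least $\frac12(1-8L^{-4})$, the vector $v$ is admissible and (6) holds for both pairs.

*Step 3: the procedure does not see the direction $v$.* Let $f(t)=\log\mathcal Z(\Lambda_0+tX,\Gamma)$. Condition on all the noise in $\Lambda_0$ except its standard normal coordinates $g=(g_k)_{k\in S}$. Then $f(t)=G(g+tv)$ for a finite convex function $G$. By the definition of $\Gamma$, this function is $2\epsilon$-Lipschitz for the norm $(\sum_kx_k^2/p_k)^{1/2}$.

The vector $g+tv$ has the law of $(\sqrt{1+t^2p_k}\,g_k)_k$, and $\sqrt{1+t^2p_k}-1\le t^2p_k/2$. Hence
$$\mathbb E[f(t)-f(0)]\le\epsilon t^2\,\mathbb E\Big(\sum_kp_kg_k^2\Big)^{1/2}\le\epsilon t^2 .$$
Convexity gives $f(t)-f(0)\ge t\langle v,\nabla G(g)\rangle$ almost surely. Given $g$, this inner product is centred normal with variance at most $4\epsilon^2$. It follows that $\mathbb E|f(t)-f(0)|\le\epsilon t^2+2\epsilon t$ for $t\ge0$. So the nonnegative variable
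$$\Omega=\max\{f(0),f(2R)\}-f(R)$$
satisfies $\mathbb E\Omega\le11\epsilon R^2$.

Put $\kappa=\eta/32$, $F=\{|X|>\kappa R\}$ and $Z=\mathcal Z(\Lambda_1,\Gamma)$. Where $X>\kappa R$, we have $\Lambda_1\le\Lambda_0+2RX-\kappa R^2$. Where $X<-\kappa R$, we have $\Lambda_1\le\Lambda_0-\kappa R^2$. Therefore
$$\mathcal Z(\Lambda_1,\Gamma\cap F)\le2e^{\Omega-\kappa R^2}Z\le2e^{-\kappa R^2/2}Z, \tag{7}$$
where the last inequality holds with probability at least $1-22\epsilon/\kappa$.

*Step 4: the extra measurement misleads it.* Put $x=\kappa\lambda R\ge\kappa L$. For large $L$ we have $\epsilon\le\kappa$, and with positive probability the event of Step 2, inequality (7) and $|g_0|\le\sqrt\eta\,x$ all hold. Work on this event.

On $U_1\setminus F$ we have $|Y|\le2x$, so $\Lambda_2\ge\Lambda_1-9\eta x^2/2$. By (6) and (7), $\mathcal Z(\Lambda_1,U_1\setminus F)\ge Z/8$ for large $L$. Thus
$$\mathcal Z(\Lambda_2,\mathcal X)\ge\tfrac18e^{-9\eta x^2/2}Z .$$
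On $U_2$ we have $|\theta_j|\ge c_v-x\ge7x$. On $U_2\setminus F$ this gives $|Y|\ge6x$, so $\Lambda_2\le\Lambda_1-25\eta x^2/2$. On $U_2\cap F$, use $\Lambda_2\le\Lambda_1$, inequality (7) and $25\eta x^2\le\kappa R^2$. Together,
$$\mathcal Z(\Lambda_2,U_2)\le3e^{-25\eta x^2/2}Z .$$
Now (6) for the second pair forces $e^{8\eta x^2}\le96$. This is false for large $L$. ∎

**Proof of Theorem 1(ii).** Suppose that, at every pair in $\mathcal R_\delta\times\mathcal E$, a procedure has radius $r$, or a posterior mean has mean squared error at most $r^2/4$. We show that $B\le C(\delta)r$.

Let $J=\{k:a_k>6Lr\}$. If $J$ is empty, a large $\rho$ gives $B\le6Lr$. Otherwise choose $j\in J$ with $\sigma_j$ maximal.

For $M=I$, the balls of radius $r$ around $0$ and $3r\phi_j$ are disjoint. The accuracy assumption therefore puts the two data laws at total variation distance at least $\frac12$. This distance is at most $3r/(2\sigma_j)$, so $\sigma_j\le3r$.

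Set $\rho=6Lr/\sigma_j$. Then $W(\rho)\le6Lr$, because $\rho\sigma_k\le6Lr$ on $J$ and $a_k\le6Lr$ off $J$. The set $S'=\{k:a_k>\rho\sigma_k\}$ contains $j$. Moreover $\sigma_k\le\sigma_j$ on $S'$, since $\rho\sigma_k<a_k\le\rho\sigma_j$ for $k\in S'\setminus J$.

Take $S=S'\setminus\{j\}$, $\lambda=1$ and $R=\rho/2\ge L$. The test truths are supported in $S'$ and satisfy $|\theta^\dagger|\le\rho$, so they lie in $\mathcal E$. If $V_S\ge9L^4r^2$, then (4) holds, contradicting Proposition 6. Hence $V(\rho)\le9(L^4+1)r^2$, which completes the bound on $B$. ∎

**Proof of the lower bounds in Theorem 3.** Take $j=1$ and $S=\{N+1,\dots,2N\}$, so that $V_S\asymp N^{1-2b}/n$.

For (i), take
$$N\asymp n^{1/(2\gamma_s+1-2b)},\qquad\lambda=(2N)^{-s},\qquad R=c_1\sqrt n\,(2N)^{b-\gamma},\qquad c_1\le\tfrac12 .$$
The test truths lie in $\mathcal E$. The test operators lie in $\mathcal M_\delta^s$, because $\eta|T^sw|\,|T^{-s}w|\le3\eta$. Also
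$$\lambda R\asymp c_1N^{1/2-b},\qquad\lambda R\sigma_1\asymp c_1\varepsilon_n,\qquad V_S\asymp\varepsilon_n^2,\qquad R^2\max_S\sigma_k^2/V_S\asymp c_1^2N^{2(s-b)} .$$
Choosing $c_1$ and then $c$ small gives (4) with $r=c\varepsilon_n$, for large $n$.

For (ii), take $\lambda=1$, $R=\sqrt n/2$, $r=1/(2L)$ and $n\ge4L^2$. Since $a_k/\sigma_k\ge\sqrt n$, the test truths lie in $\mathcal E$. Condition (4) holds once $N$ is large enough. ∎

**Proof of Theorem 2.** Let $(M_0,u_0)$ involve only the first $k_0$ coordinates, and let $0<\delta'\le\delta$. Apply the proof of Theorem 1(ii) around this base pair, in the coordinates $k>k_0$, with $\delta'$ and $\delta'a_k$ in place of $\delta$ and $a_k$. Call the resulting quantity $B_n'$.

We have $B_n\le CB_n'$ with $C$ independent of $n$. Indeed, scaling the $a_k$ by $\delta'$ multiplies $B$ by at least $\delta'$. Restoring the first $k_0$ coordinates adds $O(1/n)$ to $V$, and multiplies $W$ by a bounded factor, by comparison with coordinate $k_0+1$. Finally, $B_n'\ge\min(\sigma_{k_0+1},\delta'a_{k_0+1})\gtrsim n^{-1/2}$.

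So for all large $n$ there is a pair $(M',u')$, involving finitely many coordinates, at which the posterior does not have radius $2r_n$. It satisfies
$$M'\ge M_0,\qquad\operatorname{tr}(M'-M_0)\le\delta',\qquad u'-u_0\in\delta'\mathcal E,\qquad\mathbb E\mu_n\{\|u-u'\|\le2r_n\}\le\tfrac78 .$$

Fix this $n$. Let $M\to M'$ in trace norm and $u^\dagger\to u'$ in the norm with unit ball $\mathcal E$. The noise laws $\mathcal N(0,M^{-1})$ converge in total variation, and hence so do the joint laws of unknown and data. The posteriors therefore converge in total variation, in probability under the marginal law. That marginal is equivalent to the data law at $(M',u')$, and the true data laws also converge in total variation. Thus $\mathbb E\mu_n\{\|u-u^\dagger\|\le r_n\}\le\frac9{10}$ on a neighbourhood of $(M',u')$.

Start from $(I,0)$ and iterate with increasing $n$. Choose the successive $\delta'$ with sum at most $\delta$, and so small that the limit pair stays in all the earlier neighbourhoods. ∎

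**Proof of Theorem 4(ii).** Put $\epsilon=\eta^3/144$ and $r^2=AN^{1-2b}/n$. Let $N'=\lceil A'N\rceil$ and $S=\{N'+1,\dots,2N'\}$. For a large constant $A'$, the inequality $\|u\|\le r$ implies $\sum_S\theta_k^2\le\epsilon^4N'$. Set
$$R=\epsilon\sqrt n\,(2N')^{b-\gamma},\qquad h=\epsilon R,\qquad d=\lceil R^2/\epsilon^2\rceil .$$
Since $N'\ge N_0$, we have $d\le N'$. For a small constant $c_2$, the condition $N\le c_2N_1$ ensures $h^2\ge nr^2\ge1$. When $N>c_2N_1$ the claim follows from Theorem 3(i) with $s=0$, so assume $N\le c_2N_1$.

Let $\mu_0$ be the posterior at $(I,0)$. Condition throughout on the event $\mu_0\{\|u\|\le r\}>\frac12$, which has probability at least $\frac34$. Let $\nu$ be $\mu_0$ conditioned on this ball, so that $\theta_1^2\le h^2$ under $\nu$. By averaging, there is a deterministic $G\subset S$ of size $d$ with
$$\mathbb E\int|\theta_G|^2d\nu\le\epsilon^4d\le2h^2 .$$

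Draw $v$ uniformly from $\{\pm d^{-1/2}\}^G$. Put $w=e_1+v$ and
$$M=I+\eta(P_G+w\otimes w)\in\mathcal M_\delta,\qquad\theta^\dagger=RM^{-1}v ,$$
where $P_G$ is the coordinate projection. Then $|\theta^\dagger|\le R$ and $u^\dagger\in\mathcal E$. Solving in the span of $e_1$ and $v$ gives
$$|\theta_1^\dagger|=\frac{\eta R}{1+3\eta+\eta^2}\ge\frac{\eta R}2 .$$

Let $X=\langle v,\theta\rangle$ and $Y=\theta_1+X$. With fresh standard normal variables $g\in\mathbb R^G$ and $g_0$, the posterior at this pair can be realized as $\mu=e^\Psi\mu_0/Z$, where
$$\Psi=\langle\sqrt\eta\,g+Rv,\theta_G\rangle-\tfrac\eta2|\theta_G|^2+\sqrt\eta\,g_0Y-\tfrac\eta2Y^2 .$$
Define $\psi(z)=\int e^{\langle z,\theta_G\rangle-\eta|\theta_G|^2/2}d\mu_0$, so that $\mathbb E\psi(\sqrt\eta g)=1$. We have $h|\theta_1|\le R|X|+h|Y|$. Jensen's inequality and maximization over $Y$ give
$$h\int|\theta_1|\,d\mu\le g_0^2+\frac{h^2}\eta+\log\big(\psi(\sqrt\eta g)+\psi(\sqrt\eta g+2Rv)\big)-\log Z. \tag{8}$$

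By Ingster's second moment computation [13], the relative entropy of the law of $\sqrt\eta g+2Rv$ with respect to that of $\sqrt\eta g$ is at most
$$d\log\cosh\frac{4R^2}{\eta d}\le\frac{8h^2}{\eta^2}.$$
Use $\log(a+a')\le\log(1+a)+\log(1+a')$, and apply the entropy inequality to $\log(1+\psi)$. The first logarithm in (8) then has expectation at most $2\log2+8h^2/\eta^2$. Also
$$\mathbb E\log Z\ge-\log2+\mathbb E\int\Psi\,d\nu\ge-\log2-h^2 .$$
Since $h\ge1$ and $\eta\le\frac16$, (8) yields $\mathbb E\int|\theta_1|\,d\mu\le9h/\eta^2=\eta R/16$.

Fix a value of $v$ for which this bound holds. With unconditional probability at least $\frac38$, we then have $\int|\theta_1|\,d\mu\le\eta R/8$. On this event the posterior mean of $\theta_1$ is at least $\eta R/4$ from $\theta_1^\dagger$, and $\mu\{|\theta_1-\theta_1^\dagger|\le\eta R/4\}\le\frac12$. Since $R\sigma_1\asymp N^{b-\gamma}$, both claims follow. ∎

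**Proof of Corollary 5.** Put $\omega_k=\operatorname{dist}(k\omega,\mathbb Z)$. Changing the $\sigma_k$ by bounded factors changes $B$ by a bounded factor, so take $\sigma_k=n^{-1/2}k/\omega_k$. Write $\rho=\sqrt n\,N^{-\gamma-1}$. For bounded $N$, $W$ is bounded below, so only large $N$ matters. The sum $V$ runs over $\omega_k>(k/N)^{\gamma+1}$.

For $q\le k<2q$, the points $k\omega$ modulo $1$ are at distance $\gtrsim1/q$ from each other and from $0$. The sum of $\omega_k^{-2}$ over those with $\omega_k>x$ is therefore $O(q/x)$. Summing over dyadic $q\le N$ gives
$$nV\lesssim\sum_q q^3(N/q)^{\gamma+1}\lesssim N^3,$$
because $\gamma<2$. Conversely, one of any two consecutive indices has $\omega_k\ge\omega_1/2$. Using such indices $k\le cN$ gives $nV\gtrsim N^3$.

Now put $q=N^{(\gamma+1)/(\gamma+2)}$. Since $k/\omega_k\lesssim k^2$,
$$W\lesssim\sup_k\min(k^{-\gamma},N^{-\gamma-1}k^2)\le q^{-\gamma}.$$
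Dirichlet's approximation theorem provides $k\le q$ with $\omega_k\le1/q$, and bad approximability forces $k\gtrsim q$. Hence $W\asymp q^{-\gamma}$. Minimizing $N^3/n+N^{-2\gamma(\gamma+1)/(\gamma+2)}$ gives the result. ∎

## REFERENCES

- [P] The source poster on posterior consistency for Laplacian-like inverse problems, announcing [1].
- [1] S. Agapiou, S. Larsson, A. M. Stuart, Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems, Stochastic Process. Appl. 123 (2013), 3828–3860.
- [2] B. T. Knapik, A. W. van der Vaart, J. H. van Zanten, Bayesian inverse problems with Gaussian priors, Ann. Statist. 39 (2011), 2626–2657.
- [3] P. Mathé, Bayesian inverse problems with non-commuting operators, arXiv:1801.09540.
- [4] S. Gugushvili, A. W. van der Vaart, D. Yan, Bayesian linear inverse problems in regularity scales, arXiv:1802.08992.
- [5] N. Bochkina, J. Rodrigues, Bayesian inverse problems with heterogeneous variance, arXiv:1910.06914.
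- [6] J. M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Stat. Med. 16 (1997), 285–319.
- [7] P. J. Bickel, Y. Ritov, Nonparametric estimators which can be "plugged-in", Ann. Statist. 31 (2003), 1033–1053.
- [8] Y. Ritov, P. J. Bickel, A. C. Gamst, B. J. K. Kleijn, The Bayesian analysis of complex, high-dimensional models: can it be CODA?, Statist. Sci. 29 (2014), 619–639.
- [9] P. R. Hahn, C. M. Carvalho, D. Puelz, J. He, Regularization and confounding in linear regression for treatment effect estimation, Bayesian Anal. 13 (2018), 163–182.
- [10] A. Derumigny, J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off, arXiv:2006.00278.
- [11] D. L. Donoho, R. C. Liu, B. MacGibbon, Minimax risk over hyperrectangles, and implications, Ann. Statist. 18 (1990), 1416–1437.
- [12] I. M. Johnstone, M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, Ann. Statist. 32 (2004), 1781–1804.
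- [13] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer (2003).
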